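\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{trace}
\newcommand{\done}{\hfill$\blacksquare$}
\title{A Direct Convergence Proof for Block Coordinate Descent\\
in Sparse Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block coordinate descent algorithm of Banerjee, El Ghaoui and
d'Aspremont for estimating a sparse inverse covariance matrix. Its convergence
is usually deduced from the general theory of coordinate methods. We give a
direct proof, about a page long, that uses only Schur complements, eigenvalues
and a scalar inequality for the logarithm. The proof bounds the duality gap at
the end of a sweep by the increase of the log determinant during that sweep, and
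these increases have a finite sum. No limit points, Lipschitz constants or
uniform lower bounds on eigenvalues are needed. The same calculation yields an
explicit bound on the number of sweeps, for Gaussian as well as binary data.
\end{abstract}

\section{Introduction}

The missing edges of a Gaussian graphical model are the zeros of its inverse
covariance matrix, and a standard way to find them is to maximize the likelihood
under an $\ell_1$-norm penalty. \citet{BEA} proposed solving the dual of this
problem one row and column at a time. Their method, with the inner solver of
\citet{FHT}, is now known as the graphical lasso. The main guarantee behind it
is their Theorem 3: the iterates stay positive definite, and the algorithm
converges and attains any prescribed accuracy. This theorem is our subject.

Several routes to convergence are available. \citet{BEA} establish positive
definiteness by Schur complements and refer to \citet{Bertsekas} for the rest.
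The textbook result concerns disjoint blocks of variables on a product set, so
it has to be adapted: here any two blocks share a variable, and the domain of
the objective is not a product. Its proof examines limit points of the iterates,
as do those of \citet{Tseng} and of \citet[Appendix A]{Lauritzen}, whose
iterative partial maximization allows overlapping blocks. This is the simplest
complete approach we know of. \citet{MH} revisit the algorithm and verify
positive definiteness for feasible warm starts.

A second group of arguments is quantitative. \citet{ABE} deduce a linear rate
from the theory of \citet{LT}. \citet{BT} and \citet{Hong} bound the complexity
of cyclic methods for functions with Lipschitz gradients. For a Gaussian
likelihood, such results are applied after restricting to a level set on which
the curvature can be bounded \citep[e.g.,][]{Bond}. Recently, \citet{Lauga}
treated a primal variant of the algorithm through the Kurdyka--{\L}ojasiewicz
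property.

A single update is easy to understand, since it enforces the optimality
conditions in one column. What needs proof is that later updates, each of which
changes the entire inverse, do not undo this. Our observation is that the change
in the inverse is small \emph{relative to the inverse itself}, while the size of
the inverse is controlled by the very duality gap we wish to bound. The gap $g$
after a sweep through the $p$ columns therefore satisfies
\[
g\le 4p\sqrt{2p\Delta}\,(p+g),
\]
where $\Delta$ is the gain in objective during the sweep. Since the objective is
bounded, $\Delta$ tends to zero, and so does $g$.

Section \ref{sec:problem} states the problem and the one lemma we need. Section
\ref{sec:bcd} describes the algorithm, states the theorem, and compares our
argument with the earlier ones. Section \ref{sec:binary} carries the result over
to binary data. Complete proofs, which rely on none of the works cited, are in
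the appendices.

\section{Problem Formulation}
\label{sec:problem}

Here we recall the estimator and its dual, and split the duality gap into one
term for each matrix entry.

\subsection{Problem setup.}

Fix $p\ge2$, a penalty $\lambda>0$, and a $p\times p$ sample covariance matrix
$S\succeq0$, which may be singular. The sparse maximum likelihood problem is
\begin{equation}
\max_{X\succ0}\ \log\det X-\tr(SX)-\lambda\|X\|_1 .
\label{eq:primal}
\end{equation}
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise throughout.

\subsection{The dual problem and the duality gap.}

Call a symmetric matrix $W$ \emph{feasible} if $W\succ0$ and
$\|W-S\|_\infty\le\lambda$. The dual problem is
\begin{equation}
\max\{\log\det W : W\text{ feasible}\}.
\label{eq:dual}
\end{equation}
It has a solution $\hat\Sigma$: the determinant attains its maximum over the
positive semidefinite matrices with $\|W-S\|_\infty\le\lambda$, and this maximum
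is at least $\det(S+\lambda I)>0$.

For feasible $W$, with $X=W^{-1}$, define
\begin{equation}
g_{ij}(W):=\max_{|v-S_{ij}|\le\lambda}X_{ij}(v-W_{ij})
=X_{ij}(S_{ij}-W_{ij})+\lambda|X_{ij}| .
\label{eq:gij}
\end{equation}
These numbers are symmetric in $i,j$, and the choice $v=W_{ij}$ shows that they
are nonnegative. Their sum is the duality gap,
\begin{equation}
g(W):=\sum_{i,j}g_{ij}(W)=\tr(SX)-p+\lambda\|X\|_1 .
\label{eq:gap}
\end{equation}

\subsection{A bound on relative distance.}

For $V,W\succ0$, let $d(V,W)$ be the least $\eta\ge0$ such that
\[
V\succeq(1-\eta)W\qquad\text{and}\qquad W\succeq(1-\eta)V .
\]
Then $d(V,W)<1$. We have $d(V^{-1},W^{-1})=d(V,W)$ because inversion reverses
the order $\succeq$, and $d$ obeys the triangle inequality because
$(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$.

\begin{lemma}
\label{lem:main}
If $V$ and $W$ are feasible, then
\[
\log\det V-\log\det W+\tfrac12\,d(V,W)^2\ \le
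\sum_{i,j\,:\,V_{ij}\ne W_{ij}}g_{ij}(W).
\]
\end{lemma}

We use the lemma twice, once with $V$ the previous iterate and once with
$V=\hat\Sigma$.

\section{Block Coordinate Descent Algorithm}
\label{sec:bcd}

We now turn to the algorithm of \citet{BEA}, with its original starting point,
update order and stopping rule.

\subsection{Algorithm description.}

Write $W_{\backslash j\backslash j}$ for $W$ without its $j$-th row and column,
and $S_j$ for the off-diagonal part of column $j$ of $S$.

\noindent\textbf{Initialize:} $W^{(0)}:=S+\lambda I$.\\
\textbf{Repeat} the following sweep.
\begin{enumerate}
\item For $j=1,\dots,p$, put $A:=W^{(j-1)}_{\backslash j\backslash j}$ and
compute
\begin{equation}
\hat y:=\arg\min_y\{y^TA^{-1}y:\|y-S_j\|_\infty\le\lambda\}.
\label{eq:qp}
\end{equation}
Form $W^{(j)}$ from $W^{(j-1)}$ by writing $\hat y$ into the off-diagonal
positions of row and column $j$.
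\item Stop if $g(W^{(p)})\le\epsilon$. Otherwise set $W^{(0)}:=W^{(p)}$.
\end{enumerate}

\subsection{Convergence and complexity estimate.}

The following is Theorem 3 of \citet{BEA}, with a bound on the number of sweeps
added.

\begin{theorem}
\label{thm:main}
Let $S\succeq0$, $\lambda>0$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Each program (\ref{eq:qp}) has a unique solution, and every iterate
of every sweep is feasible, hence strictly positive definite.
\item[(b)] The algorithm stops after at most
\begin{equation}
1+32\,p^4\Big(1+\frac p\epsilon\Big)^2\log\Big(1+\frac{\tr S}{p\lambda}\Big)
\label{eq:sweeps}
\end{equation}
sweeps, and its output $W$ satisfies
$\log\det\hat\Sigma-\log\det W\le\epsilon$.
\item[(c)] If the sweeps are continued indefinitely, the whole sequence of
iterates converges to $\hat\Sigma$, which is the only solution of
(\ref{eq:dual}).
\end{enumerate}
\end{theorem}

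The data enter (\ref{eq:sweeps}) only through a logarithm, and we have not seen
such a bound for this algorithm elsewhere. Its dependence on $p$ and $\epsilon$
is crude, however, and it does not explain why a few sweeps suffice in practice.

\subsection{Relation to earlier arguments.}

A proof by limit points confines the iterates to a compact set of positive
definite matrices, extracts convergent subsequences, and passes to the limit in
the updates. It then uses uniqueness in (\ref{eq:qp}) to show that a limit point
is fixed by every update, deduces global optimality from optimality in each
column, and returns to the stopping rule by continuity. A proof by rates needs
constants, valid on a level set, that bound the curvature from both sides. In
Appendix \ref{app:main} this work is replaced by Lemma \ref{lem:main} and the
one-line estimate (\ref{eq:entry}). The overlap of the blocks causes no trouble,
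because each entry is charged to the last update that touches it.

Several ingredients are borrowed. The Schur complement step is that of
\citet{BEA}. The inequality $\lambda\tr X\le p+g$ is their argument for bounding
the solution, applied away from the optimum. The quantity $-\log(1-d)$ is the
metric of \citet{Thompson}, and Lemma \ref{lem:main} rests on a weak form of the
standard lower bound for self-concordant functions
\citep[Section 4.1]{Nesterov}. The splitting of a duality gap over coordinates
appears in \citet{LJ}. Bounding a residual by the progress of the objective and
then summing is also familiar, from \citet{BT} and from the analysis of matrix
scaling by \citet{AWR}. Our contribution is to combine these through
(\ref{eq:entry}), so that the gap is bounded by a small multiple of $p$ plus
itself.

\section{Binary Variables}
\label{sec:binary}

For samples in $\{-1,+1\}^p$ we have $S_{ii}\le1$. Starting from the relaxation
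of \citet{WJ}, \citet{BEA} arrive in this case at the problem
\begin{equation}
\max\big\{\log\det W: W\succ0,\ W_{ii}=S_{ii}+\tfrac13,\
|W_{ij}-S_{ij}|\le\lambda\text{ for }i\ne j\big\}.
\label{eq:binary}
\end{equation}
To solve it, start the algorithm at $S+\frac13I$, and in the stopping rule use
\begin{equation}
g(W)=\tr(SX)-p+\tfrac13\tr X+\lambda\sum_{i\ne j}|X_{ij}|,\qquad X=W^{-1}.
\label{eq:binarygap}
\end{equation}

\begin{theorem}
\label{thm:binary}
With these changes, Theorem \ref{thm:main} holds for problem (\ref{eq:binary}),
with (\ref{eq:sweeps}) replaced by $1+400\lambda^2p^4(1+p/\epsilon)^2$.
\end{theorem}

\appendix

\section{Proof of block coordinate descent convergence}
\label{app:main}

We prove the lemma first, and then the theorem.

\noindent\textbf{Proof of Lemma \ref{lem:main}:}

For $\mu>0$,
\[
\mu-1-\log\mu=\int_1^\mu\frac{t-1}{t}\,dt
\ \ge\ \frac{(\mu-1)^2}{2\max(1,\mu)}
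\ \ge\ \tfrac12\big(1-\min(\mu,1/\mu)\big)^2 .
\]
Sum this over the eigenvalues $\mu$ of $W^{-1/2}VW^{-1/2}$. The largest of the
numbers $1-\min(\mu,1/\mu)$ is $d(V,W)$, so
\[
\log\det V-\log\det W+\tfrac12d(V,W)^2\le\tr(W^{-1}V)-p
=\sum_{i,j}(W^{-1})_{ij}(V_{ij}-W_{ij}).
\]
Each term on the right is at most $g_{ij}(W)$, and vanishes if $V_{ij}=W_{ij}$.
\done

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

\noindent\emph{One update.}
The matrix $S+\lambda I$ is feasible, and no update alters its diagonal. Suppose
that $W^{(j-1)}$ is feasible. Then $A\succ0$, so (\ref{eq:qp}) has a unique
solution $\hat y$. The old column $w$ is a candidate in (\ref{eq:qp}), so the new
Schur complement satisfies
\[
s:=S_{jj}+\lambda-\hat y^TA^{-1}\hat y\ \ge\ S_{jj}+\lambda-w^TA^{-1}w>0 .
\]
Hence $W^{(j)}$ is feasible, and (a) follows by induction.

Let $Y=(W^{(j)})^{-1}$. The off-diagonal part of column $j$ of $Y$ is
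$-A^{-1}\hat y/s$, a negative multiple of the gradient of the objective of
(\ref{eq:qp}) at $\hat y$. Moving one coordinate of $\hat y$ within its interval
cannot decrease that objective. Thus $Y_{ij}(v-W^{(j)}_{ij})\le0$ whenever
$i\ne j$ and $|v-S_{ij}|\le\lambda$. This also holds for $i=j$, since $Y_{jj}>0$
and $W^{(j)}_{jj}=S_{jj}+\lambda$. In other words,
\begin{equation}
g_{ij}(W^{(j)})=g_{ji}(W^{(j)})=0\qquad\text{for all }i.
\label{eq:column}
\end{equation}
As $W^{(j-1)}$ and $W^{(j)}$ differ only in row and column $j$, Lemma
\ref{lem:main} now gives
\begin{equation}
\tfrac12d(W^{(j-1)},W^{(j)})^2\le\log\det W^{(j)}-\log\det W^{(j-1)}.
\label{eq:step}
\end{equation}

\noindent\emph{One sweep.}
Write $W=W^{(p)}$, $X=W^{-1}$, $g=g(W)$ and
$\Delta=\log\det W-\log\det W^{(0)}$. By (\ref{eq:step}), the triangle
inequality and Cauchy--Schwarz, we have $\Delta\ge0$ and
\begin{equation}
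d(W^{(j)},W)\le\sigma:=\sqrt{2p\Delta}\qquad\text{for all }j.
\label{eq:drift}
\end{equation}
Fix $i\le j$, and put $Y=(W^{(j)})^{-1}$ and $\eta=d(Y,X)\le\sigma$. By the
definition of $d$, the matrix $Q:=X-(1-\eta)Y$ satisfies
\[
0\preceq Q\preceq X-(1-\eta)^2X\preceq2\sigma X .
\]
Updates $j+1,\dots,p$ leave entry $(i,j)$ alone, so $W_{ij}=W^{(j)}_{ij}$. For
$|v-S_{ij}|\le\lambda$, we therefore have $Y_{ij}(v-W_{ij})\le0$ by
(\ref{eq:column}), and so
\begin{equation}
X_{ij}(v-W_{ij})\le Q_{ij}(v-W_{ij})\le2\lambda|Q_{ij}|
\le\lambda(Q_{ii}+Q_{jj})\le2\lambda\sigma(X_{ii}+X_{jj}).
\label{eq:entry}
\end{equation}
The right side is thus a bound on $g_{ij}(W)=g_{ji}(W)$. Summing over all
entries gives $g\le4p\sigma\lambda\tr X$. Since $\tr(SX)\ge0$, equation
(\ref{eq:gap}) shows that $\lambda\tr X\le p+g$. Hence $g\le4p\sigma(p+g)$, that
is,
\begin{equation}
\Big(\frac{g}{p+g}\Big)^2\le32p^3\Delta .
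\label{eq:key}
\end{equation}

\noindent\emph{All sweeps.}
Let $W_k$, $g_k$ and $\Delta_k$ be the values of $W$, $g$ and $\Delta$ for sweep
$k$, ignoring the stopping rule. The determinant is at least $\lambda^p$ at the
start. By the arithmetic-geometric mean inequality it never exceeds
$(\lambda+\tr(S)/p)^p$, because the trace is fixed. Therefore
\[
\sum_{k\ge1}\Big(\frac{g_k}{p+g_k}\Big)^2\le32p^3\sum_{k\ge1}\Delta_k
\le32p^4\log\Big(1+\frac{\tr S}{p\lambda}\Big).
\]
In particular $\Delta_k\to0$ and $g_k\to0$. A sweep with $g_k>\epsilon$ adds
more than $(1+p/\epsilon)^{-2}$ to the left side, which proves the bound
(\ref{eq:sweeps}). Lastly, for any solution $\hat\Sigma$ of (\ref{eq:dual}),
Lemma \ref{lem:main} gives
\[
\big(\log\det\hat\Sigma-\log\det W_k\big)+\tfrac12d(\hat\Sigma,W_k)^2\le g_k ,
\]
where both terms on the left are nonnegative. The bound on the first term
completes (b). The bound on the second, together with (\ref{eq:drift}), shows
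that every iterate $V$ of sweep $k$ has
$\eta:=d(\hat\Sigma,V)\le\sqrt{2g_k}+\sqrt{2p\Delta_k}\to0$. Since
$(1-\eta)\hat\Sigma\preceq V\preceq(1-\eta)^{-1}\hat\Sigma$, the iterates
converge to $\hat\Sigma$. A sequence has only one limit, so the solution is
unique, and (c) is proved. \done

\section{Proof of convergence for binary data}

Only the constants in Appendix \ref{app:main} have to be recomputed.

\noindent\textbf{Proof of Theorem \ref{thm:binary}:}

Let feasibility refer to (\ref{eq:binary}). When $i=j$, restrict $v$ in
(\ref{eq:gij}) to the single value $S_{ii}+\frac13$. Then $g_{ii}=0$, and the
$g_{ij}$ add up to (\ref{eq:binarygap}). With $S_{jj}+\frac13$ as the diagonal
entry, the proofs of Lemma \ref{lem:main}, of part (a) and of
(\ref{eq:column})--(\ref{eq:entry}) are unchanged, so again
$g\le4p\sigma\lambda\tr X$. Now (\ref{eq:binarygap}) gives $\tr X\le3(p+g)$, and
the right side of (\ref{eq:key}) becomes $288\lambda^2p^3\Delta$. The
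determinant stays between $3^{-p}$ and $(4/3)^p$, so
$\sum_k\Delta_k\le p\log4$. Since $288\log4<400$, the last part of the proof of
Theorem \ref{thm:main} yields (b), with the stated bound, and (c). \done

\end{document}
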